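\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\BRE}{\textsf{BRE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Sharp Second-Order Minimax Bounds for\\ Randomized Experiments with Vector Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For binary outcomes, Sudijono, Dobriban and Tchetgen Tchetgen showed that the minimax risk for the sample average treatment effect, over all designs and estimators, is $n^{-1}-K_An^{-4/3}+o(n^{-4/3})$. We determine how large and how small the second-order term can be when the potential outcomes lie in a known subset of a Hilbert space and the loss is squared norm. For every set with the same circumradius as $\{0,1\}$, the minimax risk is at least $n^{-1}-(K_*+o(1))n^{-5/4}$ and at most $(1+\sqrt n)^{-2}$, where $K_*\approx1.779$ is an explicit Airy constant. Both bounds are attained. At a given radius, categorical outcomes with unlimited categories have the smallest risk for every $n$, and about $2.248\,n^{1/4}$ categories already determine their second-order term. For Euclidean balls of dimension at least two the Airy term disappears, and we find the exact $n^{-3/2}$ term that replaces it. The possible second-order exponents form exactly the interval $[5/4,3/2]$, and for compact sets in finite dimension exactly $[4/3,3/2]$.
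\end{abstract}

\section{Introduction}

How much can be gained in a randomized experiment by optimizing the design and the estimator together? Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT} answered this question for the worst-case mean squared error with a bounded scalar outcome. Compared with fair coin flips and the natural unbiased estimator, the best procedure removes a fraction asymptotic to $K_An^{-1/3}$ of the risk, where $K_A\approx1.617$ comes from the Airy function. This is much more than the fraction $2n^{-1/2}$ available in estimating a binomial proportion \cite{HL}. It is also the same for binary outcomes as for outcomes in an interval, which suggests that the exponent and the constant might be general features of randomized experiments.

Many outcomes are not scalars. A unit may choose one of many products, or produce a vector of measurements or a curve. In this paper we find the limits of the second-order theory over all bounded outcome sets in Hilbert space. The rate $n^{-1/3}$ can be improved to $n^{-1/4}$ and no further, and we identify the optimal constant.

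\subsection{Main Results}

An \emph{outcome set} is a bounded Borel subset $\cY$, with at least two points, of a separable real Hilbert space $\cH$. Its radius is $R=\min_{z\in\cH}\sup_{y\in\cY}\norm{y-z}$. Each of $n$ units has fixed potential outcomes $Y_i(1),Y_i(0)\in\cY$, and the estimand is $\tau=\frac1n\sum_i(Y_i(1)-Y_i(0))$. A \emph{procedure} consists of a design, which is any law for the assignment $A\in\{0,1\}^n$, and a Borel estimator $\hat\tau(A,Y)\in\cH$ based on the observations $Y_i=Y_i(A_i)$. The minimax risk is
\[
\fR_n(\cY):=\inf_{\text{procedures}}\ \sup_{(Y_i(1),Y_i(0))_i\in\cY^{2n}}\E\norm{\hat\tau-\tau}^2 .
\]
We write \BRE\ for assignment by independent fair coins. Under \BRE, the Horvitz--Thompson estimator centered at the circumcenter of $\cY$ has worst-case risk $4R^2/n$. We therefore define the \emph{gain} $G_n(\cY)$ by
\[
\fR_n(\cY)=\frac{4R^2}{n}\bigl(1-G_n(\cY)\bigr).
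\]
The gain is unchanged by translating or rescaling $\cY$. Let $-\kappa\approx-1.0188$ be the largest zero of the derivative of the Airy function. In this notation, \cite[Theorems 2.3 and 3.1]{SDT} state that
\begin{equation}\label{eq:source}
G_n(\{0,1\})=G_n([0,1])\sim K_An^{-1/3},\qquad K_A=4^{1/3}\kappa .
\end{equation}
Our main result is that, over all outcome sets,
\begin{equation}\label{eq:main}
\max_{\cY}G_n(\cY)\sim K_*n^{-1/4},\qquad
\min_{\cY}G_n(\cY)=1-\frac{n}{(1+\sqrt n)^2},\qquad K_*:=4\Bigl(\frac\kappa3\Bigr)^{3/4}.
\end{equation}

Section \ref{sec:reduction} shows that for every $n$ the maximum is attained by categorical outcomes with infinitely many categories, and the minimum by the ball of $\ell^2$. Section \ref{sec:categorical} computes the gain for $k$ categories whenever both $k$ and $n$ are large. The second-order term stops depending on $k$ at $k\approx2.248\,n^{1/4}$.

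Section \ref{sec:comparison} describes what happens between the two extremes. For the Euclidean ball of fixed dimension $d\ge2$, the gain is asymptotic to $2\sqrt{d/(d-1)}\,n^{-1/2}$. Thus \eqref{eq:source} already fails for a disc. Every rate $n^{-\gamma}$ with $\gamma\in[1/4,1/2]$ occurs for some outcome set. For compact sets in finite dimension, the exponents that occur are exactly those in $[1/3,1/2]$.

\subsection{Related Work}

The closest work is \cite{SDT}, together with the contemporaneous paper of Hull \cite{Hull}. Both reduce the scalar problem to a binomial model and prove that \BRE\ is exactly minimax. We take from \cite{SDT} the Airy shrinkage profile, the strategy of matching it with a van Trees bound, and the random rounding of outcomes. Hull shows that $(1+\sqrt n)^{-2}$ is the minimax risk among \emph{affine} procedures for outcomes in $[0,1]$, and that nonlinear estimators do strictly better when $n>2$. Our general upper bound is his calculation carried out with vectors. We show that on the ball of $\ell^2$ no nonlinear procedure improves on it. Design-based minimax theory has also been developed for network interference \cite{KHS,KA} and for unbiased survey estimation \cite{AL}.

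For i.i.d.\ sampling, the minimax estimator of a binomial or multinomial parameter is affine \cite{HL,Steinhaus,Trybula}. Dykstra \cite{Dykstra} proved the same for the mean of a distribution on any compact set in Euclidean space. The dependence of the rate on the shape of $\cY$ that we find comes from the finite population estimand. It enters through the cost of coupling the two marginal distributions of potential outcomes, a quantity familiar from the variance bounds of Aronow, Green and Lee \cite{AGL}.

Second-order minimax expansions through eigenvalue problems go back to Levit \cite{Levit} and Bickel \cite{Bickel}. Our lower bounds adapt the multivariate van Trees inequality \cite{GL} to a random estimand. The random embedding in Section \ref{sec:reduction} is in the spirit of Maurey's empirical method \cite{Pisier}. We also use the spherical Cauchy family \cite{KM}, Hersch's centering argument \cite{Hersch}, and von Koch curves \cite{Assouad}.

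\section{Reduction to Categorical Outcomes}\label{sec:reduction}

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Put $\cC_k=\{e_1,\dots,e_k\}$ and $\cC_\infty=\{e_1,e_2,\dots\}$. With outcomes in $\cC_k$, the $j$th coordinate of $\tau$ is the effect of treatment on the frequency of category $j$, and the loss is the sum of squared errors. The squared radius of $\cC_k$ is $1-1/k$, and that of $\cC_\infty$ is $1$.

\begin{theorem}[Extremal outcome sets]\label{thm:extremal}
For every $n\ge1$ and every outcome set $\cY$ of radius $R$,
\[
R^2\,\fR_n(\cC_\infty)\ \le\ \fR_n(\cY)\ \le\ \frac{4R^2}{(1+\sqrt n)^2}.
\]
The second inequality is an equality when $\cY$ is the closed unit ball of $\ell^2$.
\end{theorem}

The idea behind the first inequality is to convert any procedure for $\cY$ into one for categorical outcomes. We encode each category by an independent random point of $\cY$ and run the given procedure on the encoded data. The centered code words are orthogonal as random variables, even when $\cY$ is one-dimensional. We can therefore decode by orthogonal projection, and Bessel's inequality controls the error.

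\section{Analysis of the Categorical Minimax Risk}\label{sec:categorical}

By Theorem \ref{thm:extremal}, the largest possible gain is $G_n(\cC_\infty)$. The next theorem evaluates it. Define
\[
k_n:=(3/\kappa)^{3/4}\,n^{1/4}\approx2.248\,n^{1/4}.
\]

\begin{theorem}[Second-order risk with many categories]\label{thm:categorical}
Let $k\in\{2,3,\dots,\infty\}$ and $\ell=\min(k,k_n)$. As $\min(n,k)\to\infty$,
\[
\fR_n(\cC_k)=\frac4n\left(1-\frac1\ell-(\kappa+o(1))\Bigl(\frac\ell n\Bigr)^{1/3}\right).
\]
The same expansion holds if the design is required to be \BRE.
\end{theorem}

Since $\kappa(k_n/n)^{1/3}=3/k_n$, we get $G_n(\cC_\infty)\sim4/k_n=K_*n^{-1/4}$. Together with Theorem \ref{thm:extremal}, this proves \eqref{eq:main} and the following bound.

\begin{corollary}[Universal lower bound]\label{cor:universal}
As $n\to\infty$, uniformly over all outcome sets,
\[
\fR_n(\cY)\ge4R^2\left(\frac1n-\frac{K_*+o(1)}{n^{5/4}}\right),
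\]
with equality for $\cY=\cC_\infty$.
\end{corollary}

Here is a heuristic for the exponent. Suppose that nature spreads the units evenly over $p$ categories. With no treatment effect, the best risk is about $1-1/p$ in units of $4/n$, so nature would like $p$ to be large. However, it must also make the effect on each category uncertain, or shrinkage to zero will succeed. Let treatment and control change the frequency of category $j$ by the factors $1\pm t_j$, where the $t_j$ have size $s$. The prior then carries information that lowers the risk by order $p/(ns^2)$. Moreover, a fraction of order $s$ of the units must switch category under treatment, and each of them contributes only half of the usual variance. Balancing these two losses is the Airy problem of \cite{SDT}, with value $\kappa(p/n)^{1/3}$. Nature therefore minimizes
\[
\frac1p+\kappa\Bigl(\frac pn\Bigr)^{1/3}
\]
over $p\le k$. The unconstrained minimizer is $k_n$.

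The upper bound must hold for all category frequencies, and no single scale of shrinkage is suited to all of them. Our estimator sets the scale for each category from the data. Let $\sigma_i=2A_i-1$ and $\bar\sigma=\frac1n\sum_i\sigma_i$. Let $N_j$ be the number of units observed in category $j$, and let $X_j$ be the sum of their $\sigma_i$. We use
\begin{equation}\label{eq:estimator}
\hat\tau_j=\frac2n\left\{X_j-\bar\sigma N_j-(N_j+L)^{1/3}\,h\!\left(\frac{X_j}{(N_j+L)^{2/3}}\right)\right\},
\end{equation}
where $h$ is a truncated Airy profile and $L$ is a small multiple of $n/\ell$. The centering term $\bar\sigma N_j$ supplies the gain on frequent categories, and the nonlinear term supplies it on rare ones.

\section{Comparison Across Outcome Sets}\label{sec:comparison}

We turn to the most direct multivariate analogue of an interval.

\begin{theorem}[Euclidean balls]\label{thm:ball}
Fix $d\ge2$, and let $\cY$ be the unit sphere or the closed unit ball of $\R^d$. Then
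\[
\fR_n(\cY)=\frac4n\left(1-2\sqrt{\frac{d}{d-1}}\;n^{-1/2}+o(n^{-1/2})\right).
\]
\end{theorem}

The difference from $d=1$ is that the sphere is connected. With binary outcomes, an effect of size $s$ forces a fraction $s$ of the units to jump between the two endpoints, which lowers the variance by order $s$. On a sphere every unit can instead move a distance of order $s$, which lowers the variance only by order $s^2$. Rough curves interpolate between these two behaviors. Weighted products of categorical outcomes interpolate between the rates $n^{-1/3}$ and $n^{-1/4}$. Together they give all the remaining exponents.

\begin{theorem}[The range of second-order exponents]\label{thm:range}
Let $\gamma\in\R$.
\begin{enumerate}
\item There is an outcome set with $G_n(\cY)\asymp n^{-\gamma}$ as $n\to\infty$ if and only if $\gamma\in[1/4,1/2]$.
\item Every compact outcome set in a finite-dimensional space has $G_n(\cY)=O(n^{-1/3})$. There is such a set with $G_n(\cY)\asymp n^{-\gamma}$ if and only if $\gamma\in[1/3,1/2]$, and it can then be taken to be a convex subset of $\R^3$.
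\end{enumerate}
\end{theorem}

The sets in Theorem \ref{thm:range} do not depend on $n$.

\section{Discussion}

To first order, the minimax risk of a randomized experiment depends on the outcome set only through its radius. The second-order term depends on its shape. The $n^{-4/3}$ term of \cite{SDT} has the largest order possible for a fixed compact set in finite dimension. Without a restriction on dimension, the largest possible term is $K_*n^{-5/4}$, and its constant again comes from the Airy function.

Our lower bounds allow every design, and all our upper bounds use \BRE. Fair coin flips are therefore second-order optimal for many categories and for balls. We do not claim that they are exactly minimax for categorical outcomes at finite $n$. Theorem \ref{thm:categorical} also does not give the second-order constant for a fixed $k\ge3$. It would be interesting to find a geometric quantity that determines the order of $G_n(\cY)$ for every $\cY$.

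\begin{thebibliography}{99}

\bibitem{AGL} P.~M. Aronow, D.~P. Green and D.~K.~K. Lee. Sharp bounds on the variance in randomized experiments. \emph{Ann. Statist.} 42 (2014).

\bibitem{AL} P.~M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572 (2026).

\bibitem{Assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111 (1983).

\bibitem{Bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9 (1981).

\bibitem{Dykstra} R. Dykstra. Minimax estimation of a mean vector for distributions on a compact set. \emph{ASTIN Bull.} 20 (1990).

\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39 (1953).

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).

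\bibitem{Hersch} J. Hersch. Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes. \emph{C. R. Acad. Sci. Paris} 270 (1970).

\bibitem{HL} J.~L. Hodges and E.~L. Lehmann. Some problems in minimax point estimation. \emph{Ann. Math. Statist.} 21 (1950).

\bibitem{Hull} P. Hull. Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812 (2026).

\bibitem{KHS} V. Kandiros, C. Harshaw and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909 (2026).

\bibitem{KA} V. Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560 (2026).

\bibitem{KM} S. Kato and P. McCullagh. Some properties of a Cauchy family on the sphere derived from the M\"obius transformations. \emph{Bernoulli} 26 (2020).

\bibitem{Levit} B.~Y. Levit. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25 (1981).

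\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique (1980--81).

\bibitem{Steinhaus} H. Steinhaus. The problem of estimation. \emph{Ann. Math. Statist.} 28 (1957).

\bibitem{SDT} T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822 (2026).

\bibitem{Trybula} S. Trybu{\l}a. Some problems of simultaneous minimax estimation. \emph{Ann. Math. Statist.} 29 (1958).

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:reduction}}

The following notation is used in all the appendices:
\[
\sigma_i=2A_i-1,\qquad u_i=\frac{Y_i(1)+Y_i(0)}2,\qquad m_i=\frac{Y_i(1)-Y_i(0)}2,\qquad \bar m=\frac1n\sum_im_i .
\]
Then $Y_i=u_i+\sigma_im_i$ and $\tau=2\bar m$, so the minimax risk for $\bar m$ is $\fR_n/4$. Also,
\begin{equation}\label{eq:decomp}
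\bar C:=\frac1n\sum_i\sigma_iY_i=\bar m+\xi,\qquad \xi:=\frac1n\sum_i\sigma_iu_i .
\end{equation}
Under \BRE, any fixed vectors $z_i$ satisfy
\begin{equation}\label{eq:moments}
\textstyle\E\norm{\sum_i\sigma_iz_i}^2=\sum_i\norm{z_i}^2,\qquad \E\norm{\sum_i\sigma_iz_i}^4\le3\bigl(\sum_i\norm{z_i}^2\bigr)^2 .
\end{equation}
Since $\norm\tau\le2R$, in lower bounds we may assume $\norm{\hat\tau}\le2R$ by projection.

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
\emph{Lower bound.} Fix a procedure for $\cY$ with estimator $\hat\tau$ and worst-case risk $r$. Let $\mu$ be a finitely supported law on $\cY$ with mean $b$ and variance $v=\int\norm{y-b}^2d\mu>0$. Let $V_1,V_2,\dots$ be i.i.d.\ from $\mu$ on an auxiliary probability space $\Omega$. The random vectors $f_j=(V_j-b)/\sqrt v$ are orthonormal in $L^2(\Omega;\cH)$.

We construct a procedure for $\cC_\infty$ with the same design. Given the assignment $A$ and the observed categories $c_1,\dots,c_n$, put
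\[
F=\hat\tau\bigl(A,(V_{c_1},\dots,V_{c_n})\bigr)\in L^2(\Omega;\cH),\qquad \hat\theta_j=v^{-1/2}\,\E_\Omega\ip F{f_j}.
\]
The vector $\hat\theta\in\ell^2$ is a nonrandom function of the data.

Consider a categorical configuration with labels $c_i(1),c_i(0)$ and average effect $\theta\in\ell^2$. The vector $\theta$ has finite support, and $\sum_j\theta_j=0$. The configuration $(V_{c_i(1)},V_{c_i(0)})_i$ lies in $\cY^{2n}$ and has average effect
\[
\tau^V=\sum_j\theta_jV_j=\sqrt v\sum_j\theta_jf_j .
\]
Hence $\hat\theta_j-\theta_j=v^{-1/2}\E_\Omega\ip{F-\tau^V}{f_j}$. Bessel's inequality gives
\[
\E_A\norm{\hat\theta-\theta}^2\le v^{-1}\,\E_\Omega\E_A\norm{F-\tau^V}^2\le r/v .
\]
Thus $r\ge v\,\fR_n(\cC_\infty)$. By Lemma \ref{lem:radius}, $v$ can be taken arbitrarily close to $R^2$.

\medskip\noindent\emph{Upper bound.} Place the circumcenter at the origin, so that $\norm{u_i}^2+\norm{m_i}^2\le R^2$. Use \BRE\ and estimate $\bar m$ by $c\bar C$ with $c=\sqrt n/(1+\sqrt n)$. The risk is
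\[
(1-c)^2\norm{\bar m}^2+\frac{c^2}{n^2}\sum_i\norm{u_i}^2\le\frac1{(1+\sqrt n)^2}\cdot\frac1n\sum_i\bigl(\norm{m_i}^2+\norm{u_i}^2\bigr)\le\frac{R^2}{(1+\sqrt n)^2}.
\]

\medskip\noindent\emph{Equality for the ball.} Fix a procedure for the unit ball of $\ell^2$, and set its estimator to zero if an observation lies outside the ball. Let $s=1/(1+\sqrt n)$ and $b\in(0,1)$. In $\R^d\subset\ell^2$, draw independent vectors
\[
M\sim N(0,bs\,I/d),\qquad U_1,\dots,U_n\sim N(0,b(1-s)I/d),
\]
and set $Y_i(1)=U_i+M$ and $Y_i(0)=U_i-M$. For each assignment, the vectors $\sigma_iY_i$ are $n$ observations of $M$ with independent Gaussian errors. The Bayes risk for $\tau=2M$ is therefore
\[
\frac{4bs(1-s)}{ns+1-s}=\frac{4b}{(1+\sqrt n)^2}.
\]
Let $E$ be the event that some potential outcome lies outside the unit ball. The Bayes risk is at most the worst-case risk of the procedure plus $\E[(2+2\norm M)^2;E]$. As $d\to\infty$, the probability of $E$ tends to zero and $\E\norm M^4$ stays bounded, so the last term vanishes. Finally, let $b\uparrow1$.
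\end{proof}

\section{Proofs for Section \ref{sec:categorical}}

We use the following facts from \cite[Appendix C]{SDT}. Let $\phi_A(x)\propto\mathrm{Ai}(4^{-1/3}(|x|-K_A))$, normalized so that $\int_\R\phi_A^2=1$. This function is even, positive and $C^2$. It and its derivative decay exponentially, and
\begin{equation}\label{eq:airyenergy}
\int_\R\bigl(4\phi_A'^2+|x|\phi_A^2\bigr)\,dx=K_A .
\end{equation}
The odd function $h_A=-2\phi_A'/\phi_A$ has a Lipschitz derivative and satisfies
\begin{equation}\label{eq:riccati}
h_A^2-2h_A'=|x|-K_A,\qquad |h_A|\le C(1+\sqrt{|x|}),\qquad |h_A'|\le\frac C{1+\sqrt{|x|}} .
\end{equation}
Note that $2^{-2/3}K_A=\kappa$.

\subsection{Proof of the Upper Bound}

\begin{lemma}[Truncated Airy profile]\label{lem:profile}
For each $\kappa'\in(0,\kappa)$ there are $\omega\in(0,1/2)$ and an odd, compactly supported function $h$ with Lipschitz derivative such that, for all $x$,
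\[
h(x)^2\le\omega|x|,\qquad h(x)^2-2h'(x)\le\omega|x|-\kappa' .
\]
\end{lemma}

\begin{proof}
We first show that $h_A^2\le|x|$. On $[0,\infty)$ let $f=h_A^2-x=2h_A'-K_A$. Then $f(0)=0$, $f(x)\to-K_A$ as $x\to\infty$, and $f'=h_A(f+K_A)-1$. If $f$ were positive somewhere, it would have a positive interior maximum. At that point $f''=h_A'(f+K_A)=(f+K_A)^2/2>0$, which is impossible.

Choose $\omega<1/2$ with $\omega^{2/3}K_A>\kappa'$, and put $h_0(x)=\omega^{1/3}h_A(\omega^{1/3}x)$. Then $h_0^2\le\omega|x|$ and $h_0^2-2h_0'=\omega|x|-\omega^{2/3}K_A$. Let $\chi:\R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $h(x)=\chi(x/B)h_0(x)$. We have $h^2\le h_0^2$, and \eqref{eq:riccati} gives $\sup|h'-h_0'|=O(B^{-1/2})$. It suffices to take $B$ large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:categorical}]
Fix $\kappa'\in(0,\kappa)$ and $\eps\in(0,1)$, and take $h,\omega$ from Lemma \ref{lem:profile}. Constants may depend on these choices, but not on $n$, $k$ or the configuration. Put $\lambda_0=n/\ell$ and $L=\eps\lambda_0$. Then $L\le n$ and $L\to\infty$. We use \BRE\ and the estimator \eqref{eq:estimator}. Its nonlinear term is $g(X_j,N_j)$, where
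\[
g(x,N)=(N+L)^{1/3}h\bigl(x/(N+L)^{2/3}\bigr),\qquad (x,N)\in\R\times[0,\infty).
\]
With $z=x/(N+L)^{2/3}$, the partial derivatives are
\[
g_x=(N+L)^{-1/3}h'(z),\qquad g_N=\tfrac13(N+L)^{-2/3}\bigl(h(z)-2zh'(z)\bigr).
\]
Because $h$ has compact support and $h'$ is Lipschitz, for $L\ge1$ we have
\begin{equation}\label{eq:gbounds}
|g_x|\le CL^{-1/3},\qquad|g_N|\le CL^{-2/3},\qquad\nabla g\text{ is }(C/L)\text{-Lipschitz}.
\end{equation}

\medskip\noindent\emph{One category.} Fix $j$, write $X=X_j$ and $N=N_j$, and in this step let $u_i,m_i$ denote $j$th coordinates. The pair $(u_i,m_i)$ is $(0,0)$, $(1,0)$ or $(\frac12,\pm\frac12)$. Put
\[
\lambda=\sum_iu_i,\qquad\theta=\sum_im_i,\qquad w=\sum_im_i^2 .
\]
Then $\sum_iu_i^2=\lambda-w$, $\sum_iu_im_i=\theta/2$ and $|\theta|\le2w\le\lambda\le n$. Also $X-\theta=\sum_i\sigma_iu_i$ and $N-\lambda=\sum_i\sigma_im_i$. The error decomposes as
\[
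\tfrac n2(\hat\tau_j-\tau_j)=Z-\zeta-g(X,N),\qquad Z:=\sum_i\sigma_i(u_i-\lambda/n),\qquad\zeta:=\bar\sigma(N-\lambda).
\]
Direct calculation and \eqref{eq:moments} give
\begin{gather*}
v:=\E Z^2=\E[Z(X-\theta)]=\lambda-w-\lambda^2/n,\qquad|\E[Z(N-\lambda)]|\le\lambda,\\
\E[Z\zeta]=0,\qquad\E\zeta=\theta/n,\qquad\E\zeta^2\le C\lambda/n .
\end{gather*}
Here $\E[Z\zeta]=0$ because $Z\zeta$ is odd in $\sigma$.

Below, $g,g_x,g_N$ without arguments are evaluated at $(\theta,\lambda)$. By \eqref{eq:gbounds} and \eqref{eq:moments},
\[
g(X,N)=g+g_x\,(X-\theta)+g_N\,(N-\lambda)+\mathrm{Rem},\qquad\E\,\mathrm{Rem}^2\le C\lambda^2/L^2 .
\]
It follows that
\[
\E[Z\,g(X,N)]=g_xv+O\bigl(\lambda L^{-2/3}+\lambda^{3/2}/L\bigr).
\]
It also follows that $g(X,N)+\zeta$ has mean $g+O(\lambda/L)$ and variance $O(\lambda L^{-2/3}+\lambda^2/L^2)$. Lemma \ref{lem:profile} gives $g^2\le\omega|\theta|\le\lambda$. Using $\lambda^{3/2}/L\le\lambda L^{-1/2}+\lambda^2L^{-3/2}$, we obtain
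\begin{equation}\label{eq:onecat}
\tfrac{n^2}4\,\E(\hat\tau_j-\tau_j)^2\le v(1-2g_x)+g^2+C\bigl(\lambda L^{-1/2}+\lambda^2L^{-3/2}\bigr).
\end{equation}

Since $w\ge|\theta|/2$ and $\omega<1/2$, for large $L$ we have
\[
v(1-2g_x)\le\lambda-2\lambda g_x-\omega|\theta|-\frac{\lambda^2}n\bigl(1-CL^{-1/3}\bigr).
\]
Put $\Lambda=\lambda+L$, $r=\lambda/\Lambda\in[0,1]$ and $z=\theta/\Lambda^{2/3}$. The two inequalities of Lemma \ref{lem:profile} give
\begin{align*}
g^2-2\lambda g_x-\omega|\theta|
&=\Lambda^{2/3}\Bigl\{r\bigl(h(z)^2-2h'(z)-\omega|z|\bigr)+(1-r)\bigl(h(z)^2-\omega|z|\bigr)\Bigr\}\\
&\le-\kappa'\lambda(\lambda+L)^{-1/3}.
\end{align*}

\medskip\noindent\emph{Summing over categories.} Let $x_j\lambda_0$ be the value of $\lambda$ for category $j$. Then $\sum_jx_j=\ell$, and at most $k$ of the $x_j$ are nonzero. Substituting the last two displays in \eqref{eq:onecat} and summing gives
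\[
\frac n4\,\E\norm{\hat\tau-\tau}^2\le1+C\lambda_0^{-1/2}-S,\qquad S:=\frac1\ell\sum_j\Bigl\{\alpha x_j^2+\beta x_j(x_j+\eps)^{-1/3}\Bigr\},
\]
where
\[
\alpha=\frac{1-C\lambda_0^{-1/3}}\ell-C\lambda_0^{-1/2}=\frac1\ell-o(\lambda_0^{-1/3}),\qquad\beta=\kappa'\lambda_0^{-1/3}.
\]
The estimate for $\alpha$ uses $\ell\to\infty$. The inequality $\ell\le k_n$ is equivalent to $1/\ell\ge\frac\kappa3\lambda_0^{-1/3}$, so eventually $\alpha\ge\beta/3$. The AM--GM inequality gives $y/3+y^{-1/3}\ge4/3$ for $y>0$. Applying it with $y=x_j+\eps$ yields
\[
S\ge\Bigl(\alpha-\frac\beta3\Bigr)\frac1\ell\sum_jx_j^2+\frac{4-\eps}3\,\beta .
\]

If $k\le k_n$, then $\sum_jx_j^2\ge\ell^2/k=\ell$, and hence $S\ge\alpha+(1-\eps/3)\beta$. If $k>k_n$, then $S\ge(4-\eps)\beta/3$, while $1/\ell+\kappa\lambda_0^{-1/3}=\frac43\kappa\lambda_0^{-1/3}$. In both cases,
\[
S\ge\frac1\ell+\Bigl(\kappa-\tfrac43(\kappa-\kappa')-\tfrac13\eps\kappa-o(1)\Bigr)\lambda_0^{-1/3}.
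\]
Since $\lambda_0^{-1/3}=(\ell/n)^{1/3}$, letting $\kappa'\uparrow\kappa$ and $\eps\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}

Call a probability density $Q$ on $\R^d$ \emph{regular} if $Q=\phi^2$ with $\phi$ smooth and compactly supported. Its Fisher information is $I(Q)=4\int\norm{\nabla\phi}^2$.

\begin{lemma}[Van Trees inequality with a coupling cost]\label{lem:vantrees}
Let $\mu$ be a law on $\cY$ with mean $b$. Suppose that for $\mu$-almost every $y$, the vector $y-b$ lies in a subspace $\R^d\subset\cH$ and has a constant norm $\rho\le1$. Let $t$ have a regular density $Q$ on $\R^d$, and suppose that $|\ip t{y-b}|\le\delta\le1/2$ for all such $y$ and all $t$ in the support of $Q$. Define $d\mu_t=(1+\ip t{y-b})\,d\mu$. Given $t$, let $(Y(1),Y(0))$ be any coupling of $\mu_t$ and $\mu_{-t}$ that is measurable in $t$. With $m=(Y(1)-Y(0))/2$, put
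\[
\cT=\E\norm m^2,\qquad\cT_0=\max_{a\in\{0,1\}}\E\bigl\lVert\E[m\mid t,Y(a)]\bigr\rVert^2\le\cT .
\]
Then
\[
\frac n4\,\fR_n(\cY)\ge\rho^2-2\delta^2-\frac{I(Q)}n-(1+4\delta)\cT-\cT_0 .
\]
\end{lemma}

\begin{proof}
Draw $t$, and then draw the $n$ units independently from the coupling. Fix an assignment. Put $Z_i=Y_i-b$ and
\[
S_i=\frac{\sigma_iZ_i}{1+\sigma_i\ip t{Z_i}},\qquad\eta_i=m_i-\E[m_i\mid t,Y_i],\qquad W=\frac1n\Bigl(\frac{\nabla Q}Q(t)+\sum_iS_i-\sum_i\eta_i\Bigr).
\]
The joint density of $(t,Y)$ with respect to $dt\otimes\mu^{\otimes n}$ is $Q(t)\prod_i(1+\sigma_i\ip t{Z_i})$. It is smooth and compactly supported in $t$, and its logarithmic gradient is $\nabla Q/Q+\sum_iS_i$. That sum therefore has mean zero given $Y$. Conditional independence of the units gives $\E[\eta_i\mid t,Y]=0$. Hence $\E[W\mid Y]=0$.

Given $t$, the pairs $(S_i,\eta_i)$ are independent and centered, and $\eta_i$ is orthogonal to $S_i$. Thus
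\[
n^2\,\E\norm W^2=I(Q)+\sum_i\E\norm{S_i}^2+\sum_i\E\norm{\eta_i}^2 .
\]
Let $\Sigma$ be the covariance of $\mu$. Then $\E[m_i\mid t]=\Sigma t$, and integration by parts gives $\E\ip{\Sigma t}{\nabla Q/Q}=-\tr\Sigma=-\rho^2$. Therefore
\[
n^2\,\E\ip{\bar m}W=-n\rho^2+\sum_i\E\ip{m_i}{S_i}-\sum_i\E\norm{\eta_i}^2 .
\]
By Lemma \ref{lem:test}, $n$ times the Bayes risk for $\bar m$ is at least
\begin{equation}\label{eq:vt}
2\rho^2-\frac{I(Q)}n-\frac1n\sum_i\Bigl(\E\norm{S_i}^2+2\E\ip{m_i}{S_i}-\E\norm{\eta_i}^2\Bigr).
\end{equation}

We bound the three terms in the sum. First, $(1+x)^{-1}\le1-x+2\delta^2$ for $|x|\le\delta$, so
\[
\E[\norm{S_i}^2\mid t]=\rho^2\int\frac{d\mu(y)}{1+\sigma_i\ip t{y-b}}\le\rho^2+2\delta^2 .
\]
Second, the two potential outcomes are equidistant from $b$, so $\ip{m_i}{u_i-b}=0$. Hence $\ip{m_i}{\sigma_iZ_i}=\norm{m_i}^2$, and $\E\ip{m_i}{S_i}\le(1+2\delta)\cT$. Third, $\E\norm{\eta_i}^2\ge\cT-\cT_0$. Substituting these in \eqref{eq:vt} gives the claimed bound for every assignment.
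\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:categorical}]
Fix $\eps>0$. By \eqref{eq:airyenergy}, the function $c^{1/2}\phi_A(cx)$ with $c=2^{-1/3}$ gives the value $\kappa$ to the functional
\[
\mathcal E(\phi)=\int_\R\bigl(4\phi'^2+\tfrac12|x|\phi^2\bigr)\,dx .
\]
Truncating, smoothing and renormalizing it produces an even regular density $\phi^2$ with $\mathcal E(\phi)\le\kappa+\eps$.

Let $p=\lfloor\ell\rfloor$ and $s=(p/n)^{1/3}$, so that $p\to\infty$ and $s\to0$. We apply Lemma \ref{lem:vantrees} with $\mu$ uniform on $\cC_p\subset\R^p$, for which $\rho^2=1-1/p$. Take $t_j=sT_j$, where $T_1,\dots,T_p$ are i.i.d.\ with density $\phi^2$. Then $\ip t{e_j-b}=t_j-\bar t$, where $\bar t$ is the average of the $t_j$. We may thus take $\delta=O(s)$, and
\[
\frac{I(Q)}n=\frac p{ns^2}\int4\phi'^2=s\int4\phi'^2 .
\]

Use the maximal coupling, which places the measure $\min(\mu_t,\mu_{-t})$ on the diagonal. Given $t$, the two outcomes differ with probability $p^{-1}\sum_j|t_j-\bar t|$, and on that event $\norm m^2=1/2$. Since $\E|\bar t|=O(sp^{-1/2})$,
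\[
\cT=\tfrac12\E|t_1-\bar t|\le s\Bigl(\int\tfrac12|x|\phi^2+o(1)\Bigr).
\]
Given $t$ and either one of the outcomes, the probability that they differ is at most $1-\frac{1-\delta}{1+\delta}\le2\delta$. The Cauchy--Schwarz inequality then gives $\cT_0\le2\delta\cT=o(s)$. Consequently,
\[
\frac n4\,\fR_n(\cC_k)\ge1-\frac1p-(\kappa+\eps+o(1))\,s .
\]
If $k\le k_n$, then $p=\ell$. Otherwise $1/p-1/\ell=O(k_n^{-2})=o(s)$. In both cases $s\sim(\ell/n)^{1/3}$, and letting $\eps\downarrow0$ finishes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:comparison}}

Let $P_s$ be the projection onto the ball of radius $s$ about the origin. It is $1$-Lipschitz, and
\begin{equation}\label{eq:projection}
\norm{P_s(x+e)-(x+e)}\le\norm e\,\mathbf 1\{\norm e>s/2\}\le2\norm e^2/s\qquad\text{when }\norm x\le s/2 .
\end{equation}
Put $V=\frac1n\sum_i\norm{m_i}^2$. If all the potential outcomes are unit vectors, then $\ip{u_i}{m_i}=0$ and $\norm{u_i}^2+\norm{m_i}^2=1$. Under \BRE, the noise in \eqref{eq:decomp} then satisfies $n\E\norm\xi^2=1-V$.

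\begin{proof}[Proof of Theorem \ref{thm:ball}]
By Lemma \ref{lem:convex} it suffices to treat the sphere. Write $\gamma=\sqrt{d/(d-1)}$.

\medskip\noindent\emph{Upper bound.} Let $f(x)=\gamma+\frac{\gamma^3}2(x-\frac1d)$ be the tangent to the convex function $(1-x)^{-1/2}$ at $1/d$. Since $f(0)\ge\gamma/2$, we have $f(x)^2(1-x)\le1$ on $[0,1]$. Use \BRE, and define
\[
U=\frac1n\sum_iu_iu_i^\top,\qquad\hat M=\frac1n\sum_iY_iY_i^\top,\qquad M=\E\hat M=U+\frac1n\sum_im_im_i^\top .
\]
As $m_i\perp u_i$ and $\norm{u_i}\le1$, every $x\in\R^d$ satisfies $\ip x{m_i}^2\le\norm{m_i}^2(\norm x^2-\ip x{u_i}^2)$. By Cauchy--Schwarz,
\[
\ip x{\bar m}^2\le V\,x^\top(I-U)x .
\]
Taking $x=f(U)^2\bar m$ and using $f(U)(I-U)f(U)\preceq I$ gives
\begin{equation}\label{eq:ballbias}
\norm{f(U)\bar m}^2\le V .
\end{equation}

Fix $c\in(0,1)$, and then fix $s>0$ so small that $\eps:=1-c^2(1+s)(1+\gamma^3s/2)^2$ is positive. Estimate $\bar m$ by
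\[
\hat m=\bar C-cn^{-1/2}F,\qquad F:=f(\hat M)P_s(\bar C),
\]
and put $F_0=f(M)P_s(\bar m)$. By \eqref{eq:moments}, $\E\norm{F-F_0}^2=O(1/n)$. This and the following estimates are uniform over configurations. The vector $P_s(\bar m)$ is $\bar m$ times a number in $(0,1]$, and $M-U$ has operator norm at most $V\le1$. Hence \eqref{eq:ballbias} gives $\norm{F_0}\le(1+\gamma^3s/2)\sqrt V$. Since $\E\norm F^2\le(1+s)\norm{F_0}^2+O(1/n)$,
\[
n\E\norm{\hat m-\bar m}^2\le1-\eps V-2cn^{-1/2}J+O(1/n),\qquad J:=n\E\ip\xi{F-F_0}=O(1).
\]

If $V\ge n^{-1/4}$, this bound is below $1-2\gamma n^{-1/2}$ for large $n$. Otherwise $\norm{\bar m}\le n^{-1/8}\le s/2$ for large $n$, and
\[
F-F_0-f(M)\xi=\tfrac{\gamma^3}2(\hat M-M)P_s(\bar C)+f(M)\bigl(P_s(\bar C)-\bar C\bigr).
\]
By \eqref{eq:moments} and \eqref{eq:projection}, the two terms on the right have $L^2$ norms $O(n^{-5/8})$ and $O(n^{-1})$. Since $\tr M=1$,
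\[
J=\tr\bigl(f(M)U\bigr)+o(1)=\tr\bigl(f(M)M\bigr)+o(1)=\gamma+\frac{\gamma^3}2\Bigl(\tr M^2-\frac1d\Bigr)+o(1)\ge\gamma-o(1).
\]
Thus $n\E\norm{\hat m-\bar m}^2\le1-(2c\gamma-o(1))n^{-1/2}$ in both cases. Let $c\uparrow1$.

\medskip\noindent\emph{Lower bound.} For $\norm t<1$, consider the M\"obius transformation of the sphere
\begin{equation}\label{eq:mobius}
\Phi_t(v)=t+(1-\norm t^2)\frac{v+t}{\norm{v+t}^2}.
\end{equation}
Its inverse $\Phi_{-t}$ is conformal, with scale factor $(1-\norm t^2)/\norm{y-t}^2$ at $y$. So if $v$ is uniform, $\Phi_t(v)$ has the density
\[
p_t(y)=\Bigl(\frac{1-\norm t^2}{\norm{y-t}^2}\Bigr)^{d-1}
\]
with respect to the uniform law. Differentiation gives
\begin{equation}\label{eq:score}
q(t)\,\nabla_t\log p_t(y)=\Phi_{-t}(y),\qquad q(t):=\frac{1-\norm t^2}{2(d-1)}.
\end{equation}

Let $t$ have an even regular density $Q$ supported in the open unit ball. Let $v_1,\dots,v_n$ be uniform on the sphere, independent of each other and of $t$. Set $Y_i(1)=\Phi_t(v_i)$ and $Y_i(0)=\Phi_{-t}(v_i)$. For a fixed assignment, $(t,Y)$ has joint density $\pi=Q(t)\prod_ip_{\sigma_it}(Y_i)$. By \eqref{eq:score},
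\[
W:=\frac1n\,\frac{\nabla_t(q\pi)}\pi=\frac1n\Bigl(\frac{\nabla(qQ)}Q+\sum_i\sigma_iv_i\Bigr).
\]
The first expression shows that $\E[W\mid Y]=0$. The second shows that $n^2\E\norm W^2=n+\E\norm{\nabla(qQ)/Q}^2$.

The vector $m_i$ is odd in $t$, so $\E\ip{m_i}{v_j}=0$ for all $i,j$. Since $\Phi_{-t}(-v)=-\Phi_t(v)$, we have $\E[m_i\mid t]=\psi(t):=\E_v\Phi_t(v)$. Differentiating $\psi(t)=\int y\,p_t(y)$ and using \eqref{eq:score} gives $q\dv\psi=\E_v\ip{\Phi_t(v)}v$. Integration by parts therefore yields $n\E\ip{\bar m}W=-\E\ip{\Phi_t(v)}v$. By Lemma \ref{lem:test},
\begin{equation}\label{eq:balllower}
\frac n4\,\fR_n(\cY)\ge1-\E\norm{\Phi_t(v)-v}^2-\frac1n\E\norm{\nabla(qQ)/Q}^2 .
\end{equation}

Now take $t=n^{-1/4}T$, where $T$ has a fixed even regular density $Q_0$. Uniformly in $v$, we have $\Phi_t(v)-v=2(t-\ip tvv)+O(\norm t^2)$. So the right side of \eqref{eq:balllower} equals
\[
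1-n^{-1/2}\Bigl(\frac{4(d-1)}d\,\E\norm T^2+\frac{I(Q_0)}{4(d-1)^2}+o(1)\Bigr).
\]
Let $Q_0$ approach the $N(0,wI)$ density by smooth truncation. The coefficient of $n^{-1/2}$ tends to
\[
4(d-1)w+\frac d{4(d-1)^2w},
\]
whose minimum over $w>0$ is $2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
By \eqref{eq:main}, the exponent must lie in $[1/4,1/2]$. The exponents $1/4$, $1/3$ and $1/2$ are attained by $\cC_\infty$, an interval and a disc, by Corollary \ref{cor:universal}, \eqref{eq:source} and Theorem \ref{thm:ball}. It remains to prove the finite-dimensional bound and to fill in the two open intervals.

\medskip\noindent\emph{Finite dimension.} Let $\cY\subset\R^d$ be compact, with circumcenter $0$ and radius $1$. By Lemma \ref{lem:radius} and compactness, some law $\mu$ on $\cY$ has variance $1$. It must have mean zero and be concentrated on the unit sphere. Apply Lemma \ref{lem:vantrees} with the maximal coupling and $t=n^{-1/3}T$, where $T$ has a fixed regular density. Then $\cT_0\le\cT\le\delta=O(n^{-1/3})$ and $I(Q)/n=O(n^{-1/3})$. Hence $G_n(\cY)=O(n^{-1/3})$.

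\medskip\noindent\emph{Exponents in $(1/3,1/2)$.} Write $\gamma=\alpha/(1+\alpha)$ with $\alpha\in(1/2,1)$. There is a curve $\Gamma:[0,1]\to\R^2$ such that
\begin{equation}\label{eq:koch}
\norm{\Gamma(x)-\Gamma(x')}\asymp|x-x'|^\alpha\qquad\text{for all }x,x',
\end{equation}
namely the von Koch curve made of four pieces of ratio $4^{-\alpha}$; see \cite{Assouad}. Inverse stereographic projection moves it to the unit sphere of $\R^3$ and preserves \eqref{eq:koch}.

We center the curve by Hersch's argument \cite{Hersch}. As $t$ tends to a unit vector $t_0$, the map \eqref{eq:mobius} satisfies $\Phi_t(v)\to t_0$ for every $v\ne-t_0$. So $t\mapsto\int_0^1\Phi_t(\Gamma(x))\,dx$ extends continuously to the closed ball and is the identity on its boundary. By Brouwer's theorem it vanishes at an interior point $t$. Replacing $\Gamma$ by $\Phi_t\circ\Gamma$ preserves \eqref{eq:koch} and gives $\int_0^1\Gamma=0$. The set $\cY=\Gamma([0,1])$ then has radius $1$.

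Put $s=n^{-1/(2+2\alpha)}$, so that $1/(ns^2)=s^{2\alpha}=n^{-\gamma}$. We show that $G_n(\cY)\asymp s^{2\alpha}$. Lemma \ref{lem:convex} then gives the same for the convex hull.

To bound the risk from below, apply Lemma \ref{lem:vantrees} with $\mu$ the image of Lebesgue measure under $\Gamma$ and $t=sT$, where $T$ has a fixed regular density. In the parameter $x$, the law $\mu_t$ has density $1+\ip t{\Gamma(x)}$. Its distribution function, and hence its quantile function, is within $\norm t$ of the identity. Under the quantile coupling of $\mu_t$ and $\mu_{-t}$, \eqref{eq:koch} gives $\cT_0\le\cT=O(s^{2\alpha})$. Also $\delta^2=O(s^2)$ and $I(Q)/n=O(s^{2\alpha})$. Thus $G_n(\cY)=O(s^{2\alpha})$.

To bound the risk from above, choose a Lipschitz function $\tilde\Gamma:[0,1]\to\R^3$ within uniform distance $1/4$ of $\Gamma$, and put $\Psi=\tilde\Gamma\circ\Gamma^{-1}$. On $\cY$,
\[
\norm{\Psi(y)-y}\le\tfrac14,\qquad\norm{\Psi(y)-\Psi(y')}^{2\alpha}\le C\norm{y-y'}^2 .
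\]
Use \BRE. Applying \eqref{eq:decomp} to the outcomes $\Psi(Y_i(a))$ gives
\[
\bar C':=\frac1n\sum_i\sigma_i\Psi(Y_i)=\bar m'+\frac1n\sum_i\sigma_iu_i',\qquad\norm{u_i'-u_i}\le\tfrac14 .
\]
Since $2\alpha\ge1$, Jensen's inequality gives $\norm{\bar m'}^{2\alpha}\le CV$. Fix $\eps\in(0,1/2]$, independent of $n$, so small that $V<4\eps s^{2\alpha}$ implies $\norm{\bar m'}\le s/2$. Put $\eta=\eps s^{2\alpha}$ and $\hat m=\bar C-\eta P_s(\bar C')$. Because $n\eta^2s^2=\eps\eta$,
\[
n\E\norm{\hat m-\bar m}^2\le1-V-2\eta J+\eps\eta,\qquad J:=n\E\ip\xi{P_s(\bar C')-P_s(\bar m')} .
\]
By Cauchy--Schwarz, $|J|\le5/4$. So the bound is at most $1-\eta$ when $V\ge4\eta$. When $V<4\eta$, \eqref{eq:projection} and \eqref{eq:moments} give
\[
J=\frac1n\sum_i\ip{u_i}{u_i'}+O\Bigl(\frac1{s\sqrt n}\Bigr)\ge1-V-\frac14-o(1)=\frac34-o(1),
\]
and the bound is at most $1-\eta/2$ for large $n$. Thus $G_n(\cY)\ge\eps s^{2\alpha}/2$ for large $n$.

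\medskip\noindent\emph{Exponents in $(1/4,1/3)$.} Write $\gamma=(1+\beta)/4$ with $\beta\in(0,1/3)$. For $\ell=\min(k,k_n)$ we have $0\le1/\ell-1/k\le\frac\kappa3(\ell/n)^{1/3}$. Theorem \ref{thm:categorical} therefore provides $j_0$ such that, for $k\ge2^{j_0}$ and all large $n$, both $\fR_n(\cC_k)$ and its restriction to \BRE\ have the form
\begin{equation}\label{eq:factor}
\frac4n\Bigl(1-\frac1k-D\Bigr),\qquad D\asymp\Bigl(\frac{\min(k,k_n)}n\Bigr)^{1/3},
\end{equation}
uniformly in $k$ and $n$. Let $w_j=2^{-j\beta}$, and in the Hilbert direct sum of the spaces $\R^{2^j}$ define
\[
\cY=\bigl\{(\sqrt{w_j}\,y_j)_{j\ge j_0}:\ y_j\in\cC_{2^j}\bigr\}.
\]
All its points are equidistant from the mean of the product of the uniform laws, so $R^2=\sum_jw_j(1-2^{-j})$.

Under \BRE\ we may estimate each factor separately. This bounds $\fR_n(\cY)$ above by the $w_j$-weighted sum of the \BRE\ minimax risks of the factors. Conversely, fix any design. By the minimax theorem for finite experiments, the $j$th factor has a prior whose Bayes risk under this design is at least $\fR_n(\cC_{2^j})$. Under the product of these priors, the factors are independent given the assignment, so their Bayes risks add. Hence $\fR_n(\cY)\ge\sum_jw_j\fR_n(\cC_{2^j})$. Combining the two bounds with \eqref{eq:factor},
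\[
G_n(\cY)\asymp\sum_{j\ge j_0}2^{-j\beta}\Bigl(\frac{\min(2^j,k_n)}n\Bigr)^{1/3}\asymp k_n^{1/3-\beta}n^{-1/3}\asymp n^{-(1+\beta)/4}.\qedhere
\]
\end{proof}

\section{Miscellaneous Lemmas}

\begin{lemma}[Radius and variance]\label{lem:radius}
The squared radius of $\cY$ is the supremum of the variances of finitely supported laws on $\cY$.
\end{lemma}

\begin{proof}
This is standard. Let $K$ be the closed convex hull of $\cY$, which is weakly compact. The function $\int\norm{y-z}^2d\mu(y)$ is affine in $\mu$, and is convex and weakly lower semicontinuous in $z\in K$. Under these conditions Fan's minimax theorem \cite{Fan} allows $\min_{z\in K}$ and $\sup_\mu$ to be interchanged. One order gives the supremum of the variances. The other gives $R^2$, because projecting $z$ onto $K$ does not increase its distance to any point of $\cY$.
\end{proof}

\begin{lemma}[Test vectors]\label{lem:test}
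Fix a prior on $\cY^{2n}$, possibly with additional latent variables, and fix an assignment. If $W$ is a square-integrable random vector with $\E[W\mid Y]=0$, then every bounded estimator $\hat m$ satisfies
\[
\E\norm{\hat m-\bar m}^2\ge-2\E\ip{\bar m}W-\E\norm W^2 .
\]
If for each assignment there is a $W$ making the right side at least $B$, then $\fR_n(\cY)\ge4B$.
\end{lemma}

\begin{proof}
Expand $\E\norm{\hat m-\bar m-W}^2\ge0$ and use $\E\ip{\hat m}W=0$. For the second claim, average over the design, which is independent of the prior.
\end{proof}

\begin{lemma}[Convex hulls]\label{lem:convex}
A compact set $\cY\subset\R^d$ and its convex hull have the same radius and the same minimax risk.
\end{lemma}

\begin{proof}
The radii agree because balls are convex, and enlarging the outcome set cannot lower the risk. For the reverse inequality we follow \cite[Theorem 2.3]{SDT}. By Carath\'eodory's theorem and measurable selection, there is a Borel kernel $y\mapsto\nu_y$ from the hull to $\cY$ such that $\nu_y$ has mean $y$. Given a procedure for $\cY$, keep its design and average its estimator over independent draws from $\nu_{Y_1},\dots,\nu_{Y_n}$. To bound the risk, make such a draw for all $2n$ potential outcomes, independently of $A$. Given $A$, the error of the new estimator is the conditional mean of the error of the old one on the drawn configuration. Jensen's inequality completes the proof.
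\end{proof}

\end{document}
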